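# ENTROPY AND REALIZABILITY OF PARETO SETS IN TWO-STAGE STOCHASTIC MULTI-OBJECTIVE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta and Hunter proved that the global Pareto set of a two-stage stochastic multi-objective linear program (TSSMOLP) is cone-convex, assuming compact feasible sets, relatively complete recourse, and integrably bounded outcomes. We weaken these hypotheses and strengthen the conclusion. Cone-convexity holds whenever the first-stage feasible set is compact, the second-stage outcomes have a common integrable lower bound, and some decision has an integrable recourse cost. Suppose also that the second-stage nondominated sets are nonempty and have a common integrable bound. Then, for $p\ge3$ objectives and fixed bounds on the number of variables and the first moment, the upper images have $\epsilon$-entropy $O(\epsilon^{-2(p-1)/(p+1)+\eta})$, where $\eta>0$ depends only on $p$ and the number of variables. No exponent below $2(p-1)/(p+1)$ is valid for all problem sizes. Arbitrary bounded convex fronts have exponent $(p-1)/2$. Consequently, under these assumptions, every bounded convex front is the Pareto set of a TSSMOLP if and only if $p=2$. For $p\ge3$, a Baire-typical front is not, whatever the size of the program or its distribution.

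**Key words:** stochastic programming; multi-objective optimization; cone-convexity; metric entropy; zonoids

## 1 Introduction

In a two-stage stochastic program, one decision precedes the observation of random data and another responds to it. When several linear objectives are at stake, the response is a multi-objective linear program, and its optimal value is a random nondominated set. Gupta and Hunter [2024] formulate the resulting TSSMOLP on a general probability space. Their main theorem (Theorem 6.1 there) states that, under four regularity assumptions, the global Pareto set $\mathcal Z_{\mathrm P}$ is nonempty and bounded, and that the *upper image* $\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}$ is closed and convex.

That theorem uses the linearity of the model only through convexity and closedness. In this article, we ask whether linearity forces anything more. We show that it does exactly when there are three or more objectives, and we quantify the additional structure.

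### 1.1 Motivating example

Suppose a relief agency learns a road condition $\xi$, uniform on $[0,1]$, and then ships a fraction $y\in[0,1]$ of its stock. The shipment costs $\xi y$ and covers demand $(1-\xi)y$. To minimize expected cost and maximize expected coverage, the agency ships when $\xi$ is below a threshold $t$. The Pareto set is the parabolic arc
$$\{(t^2/2,\;t^2/2-t):0\le t\le1\}.$$
Thus, one recourse decision already produces a curved front. By changing the distribution of the costs, one obtains every bounded convex front in the plane.

Now add a third objective, such as delay. The modeler may use any finite number of variables in either stage and any distribution. Every polyhedral front is available, so every convex front can be approximated. Nevertheless, under the assumptions of Gupta and Hunter, most convex fronts cannot be obtained exactly.

### 1.2 Related literature

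The closest work is Gupta and Hunter [2024], whose journal version [Gupta and Hunter, 2025] also relates weakly efficient points to parameterized single-objective programs. Ararat et al. [2017], Dowson et al. [2022], and Hamel and Löhne [2024] study finitely supported distributions. We are not aware of earlier work on which Pareto sets can occur.

If the first stage is trivial and the second-stage image sets are segments, as in Subsection 1.1, the expected image set is a *zonoid*. Every centrally symmetric planar convex body is a zonoid, and this fails in higher dimensions [Bolker, 1969]. A zonoid in $\mathbb R^p$ can be approximated by a sum of $n$ segments with error $O(n^{-1/2-3/(2(p-1))})$, and this rate is optimal [Bourgain et al., 1989, Matoušek, 1996, Siegel, 2023]. Similarly, bounded mixtures of hinge functions of $k$ variables have $L^2$-entropy exponent $2k/(k+3)$ [Siegel and Xu, 2024].

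These results do not answer our question, because the first stage adds a minimization over arbitrarily many variables. Approximating the expected recourse function in all of these variables gives an entropy exponent that tends to $2$ as their number grows. Convex bodies in $\mathbb R^p$ have exponent $(p-1)/2$ [Dudley, 1974, Bronshtein, 1976], so such bounds give no obstruction for $p=3$ or $p=4$.

Our proofs borrow several ideas:

- Closedness follows from a standard Fatou argument [Schmeidler, 1970], in the form supplied by Komlós [1967].
- The entropy upper bound uses stratified sampling, as in Bourgain and Lindenstrauss [1988] and Makovoz [1996]. It also uses the parameterization of monotone sets by Minty [1962], much as Dudley [1974] uses nearest-point maps.
- The lower bound uses the sphere argument of Behrend [1946] and a multiscale lift in the spirit of Ben-Tal and Nemirovski [2001].
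- Ruling out representations by comparing entropies goes back to Vitushkin and Kolmogorov; see Kolmogorov and Tikhomirov [1959].

### 1.3 Contribution and overview of main results

Our main result, Theorem 6.1, contains the theorem of Gupta and Hunter. Its first part proves cone-convexity without relatively complete recourse or a bounded second stage. The methods for this part are standard.

The main contribution is the entropy bound in the other two parts. It holds under Assumptions A–C below, which are implied by those of Gupta and Hunter. Define
$$\gamma_p:=\frac{2(p-1)}{p+1}.$$
For $p\ge3$ and fixed bounds on the number of variables and the first moment, the upper images have entropy exponent strictly below $\gamma_p$. The exponent approaches $\gamma_p$ as the number of variables grows.

| Objectives | Exponent allowed by cone-convexity | Exponent for TSSMOLPs of fixed size |
|---|---|---|
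| $3$ | $1$ | below $1$ |
| $4$ | $3/2$ | below $6/5$ |
| $5$ | $2$ | below $4/3$ |
| $p\ge3$ | $(p-1)/2$ | below $\gamma_p<2$ |

Theorem 6.2 then settles whether the theorem of Gupta and Hunter has a converse. Under their assumptions, it does for $p=2$ and does not for $p\ge3$. Without relatively complete recourse, every bounded convex front occurs for every $p$.

Section 2 formulates the problem. Section 3 establishes cone-convexity and a saddle-function representation. Sections 4 and 5 prove the entropy bounds, and Section 6 collects the main results. Appendix A states three standard tools.

### 1.4 Notation and terminology

We write $z\leqq z'$ for the componentwise order, $\mathbb R^p_{\geqq}$ for the nonnegative orthant, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. The set $\mathcal S_{\mathrm N}$ consists of the nondominated points of $\mathcal S$, so that $(\mathcal S+\mathbb R^p_{\geqq})_{\mathrm N}=\mathcal S_{\mathrm N}$. The probability simplex in $\mathbb R^k$ is $\Delta_k$. Throughout, $\Lambda:=\Delta_p$ and $d:=p-1$.

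A *convex front* is a set $\mathcal K_{\mathrm N}$, where $\mathcal K\subset\mathbb R^p$ is nonempty, compact, and convex. Equivalently, it is a nonempty bounded set $\mathcal P=\mathcal P_{\mathrm N}$ such that $\mathcal P+\mathbb R^p_{\geqq}$ is closed and convex; take $\mathcal K=\operatorname{cl}\operatorname{conv}\mathcal P$. These are exactly the properties that Gupta and Hunter establish for $\mathcal Z_{\mathrm P}$.

For nonempty closed convex sets $\mathcal U=\mathcal U+\mathbb R^p_{\geqq}$ that are bounded below, define
$$g_{\mathcal U}(\lambda):=\inf_{z\in\mathcal U}\lambda^\intercal z,\qquad \rho(\mathcal U,\mathcal U'):=\sup_{\lambda\in\Lambda}|g_{\mathcal U}(\lambda)-g_{\mathcal U'}(\lambda)|.$$
By separation, $\rho(\mathcal U,\mathcal U')\le t$ if and only if $\mathcal U+t\mathbf 1\subseteq\mathcal U'$ and $\mathcal U'+t\mathbf 1\subseteq\mathcal U$. Thus, $\rho$ is the Hausdorff distance in the maximum norm.

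For a family $\mathfrak F$ of such sets, $\operatorname{ent}(\mathfrak F,\epsilon)$ is the logarithm of the least number of sets of $\rho$-diameter at most $\epsilon$ that cover $\mathfrak F$. Up to a constant factor, it is the number of bits needed to specify a member of $\mathfrak F$ to accuracy $\epsilon$.

## 2 TSSMOLP problem formulation

Let $\xi$ be a random vector on a complete probability space $(\Omega,\mathfrak A,\mathbb P)$, and let $\mathsf D,h,\mathsf T,\mathsf W$ be measurable functions of $\xi$. The first-stage feasible set and the second-stage image set are
$$\mathcal X=\{x\in\mathbb R^{q_1}:\mathsf Ax=b,\ x\geqq0\},$$
$$\mathcal V(x,\xi)=\{\mathsf D(\xi)y:\ y\in\mathbb R^{q_2},\ \mathsf W(\xi)y=h(\xi)-\mathsf T(\xi)x,\ y\geqq0\}\subseteq\mathbb R^p.$$
The TSSMOLP with $p\ge2$ objectives is
$$\text{minimize}\quad \mathsf Cx+\mathrm E[\mathcal V_{\mathrm N}(x,\xi)]\qquad\text{s.t.}\quad x\in\mathcal X.\tag{M}$$
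A *selection* of a random set is a random vector that belongs to it with probability one (w.p.1). The expectation of a random set is the closure of the set of means of its integrable selections; it is empty if there are none. Let
$$\mathcal Z:=\bigcup_{x\in\mathcal X}\big(\mathsf Cx+\mathrm E[\mathcal V_{\mathrm N}(x,\xi)]\big).$$
The *global Pareto set* is $\mathcal Z_{\mathrm P}:=\mathcal Z_{\mathrm N}$, and the *upper image* is $\mathcal U:=\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}$.

**Assumption A** (compact first stage). *The set $\mathcal X$ is nonempty and compact.*

**Assumption B** (lower bound and feasibility). *There is an integrable random variable $Z\ge0$ such that, w.p.1, $\mathcal V(x,\xi)\subseteq-Z\mathbf 1+\mathbb R^p_{\geqq}$ for all $x\in\mathcal X$. For at least one $x\in\mathcal X$, the set $\mathcal V(x,\xi)$ has an integrable selection.*

**Assumption C** (integrable recourse). *The variable $Z$ can be chosen so that, in addition, w.p.1, $\emptyset\ne\mathcal V_{\mathrm N}(x,\xi)\subseteq[-Z,Z]^p$ for all $x\in\mathcal X$.*

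**Remark 2.1.** Gupta and Hunter [2024, Assumptions 1–4] require Assumption A, almost surely nonempty and bounded second-stage feasible sets, and $\mathrm E[Z^*]<\infty$. Here, $Z^*$ is the supremum over $x\in\mathcal X$ of the norms of the ideal and anti-ideal points of $\mathcal V(x,\xi)$. We call these the *GH assumptions*. They give $\emptyset\ne\mathcal V(x,\xi)\subseteq[-Z^*,Z^*]^p$ for all $x$ w.p.1, so they imply Assumptions A–C with $Z=Z^*$.

**Definition 2.2.** A program satisfying Assumptions A–C has *moment bound* $R>0$ if $\max_{x\in\mathcal X}\|\mathsf Cx\|_\infty+\mathrm E[Z]\le R$. The family $\mathfrak U(p,q,R)$ consists of the upper images of all such programs with $q_1,q_2\le q$.

The distribution, the dimension of $\xi$, and the numbers of constraints are unrestricted in Definition 2.2. Scaling the objectives gives $\mathfrak U(p,q,R)=R\,\mathfrak U(p,q,1)$.

## 3 Properties of the upper image

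A nonempty polyhedron that is bounded below has a lexicographically least point, and this point is nondominated in it. For the polyhedra below, the point is a semialgebraic function of the defining data. Hence, it is measurable (Fact A.2).

### 3.1 Cone-convexity

**Proposition 3.1.** *Under Assumptions A and B, $\mathcal Z_{\mathrm P}$ is nonempty, $\mathcal U$ is closed, convex, and bounded below, and*
$$\mathcal U=\{\mathsf Cx+\mathrm E[\zeta]:x\in\mathcal X,\ \zeta\text{ an integrable selection of }\mathcal V(x,\xi)\}+\mathbb R^p_{\geqq}.\tag{1}$$

*Proof.* Let $\mathcal U^*$ denote the right side of (1). It is nonempty and bounded below by Assumptions A and B. For each $\xi$, the graph $\{(x,z):x\in\mathcal X,\ z\in\mathcal V(x,\xi)\}$ is a linear image of a polyhedron, so it is closed and convex. In particular, $\mathcal U^*$ is convex.

To prove closedness, let $u_n\to u$ with $u_n\geqq\mathsf Cx_n+\mathrm E[\zeta_n]$, where $\zeta_n$ is an integrable selection of $\mathcal V(x_n,\xi)$. The nonnegative vectors $\zeta_n+Z\mathbf 1$ have bounded means, so $(\zeta_n)$ is bounded in $L^1$. By compactness and Fact A.1, we may assume that $x_n\to x$ and that the Cesàro means of $(\zeta_n)$ converge w.p.1 to an integrable $\zeta$. Since the graph is closed and convex, $\zeta\in\mathcal V(x,\xi)$ w.p.1. Fatou's lemma in each coordinate gives $\mathsf Cx+\mathrm E[\zeta]\leqq u$. Thus, $\mathcal U^*$ is closed, and it follows that $\mathcal Z\subseteq\mathcal U^*$.

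Given an integrable selection $\zeta$ of $\mathcal V(x,\xi)$, let $\zeta'$ be the lexicographically least point of $\mathcal V(x,\xi)\cap(\zeta-\mathbb R^p_{\geqq})$. It is a selection of $\mathcal V_{\mathrm N}(x,\xi)$, and it is integrable because $-Z\mathbf 1\leqq\zeta'\leqq\zeta$. Therefore, $\mathcal U^*=\mathcal Z+\mathbb R^p_{\geqq}$ and $\mathcal U^*_{\mathrm N}=\mathcal Z_{\mathrm P}$.

Finally, for $u\in\mathcal U^*$, the set $\mathcal U^*\cap(u-\mathbb R^p_{\geqq})$ is nonempty and compact. Its lexicographically least point belongs to $\mathcal U^*_{\mathrm N}$. Hence, $\mathcal Z_{\mathrm P}\neq\emptyset$ and $\mathcal U^*=\mathcal U$. □

### 3.2 A saddle-function representation

Fix $p$ and $q$, and let $k:=2^q$. Let $\mathcal F$ consist of the functions on $\Delta_k\times\Lambda$ of the form
$$\varphi(x,\lambda)=\min\{\lambda^\intercal(\mathsf C'x+\mathsf D'y):\mathsf T'x+\mathsf W'y=h',\ y\in\mathbb R^q_{\geqq}\},\tag{2}$$
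with $k+q$ equations, that take values in $[-1,1]$ and are $1$-Lipschitz in $\lambda$ for the $\ell^1$ norm. Each $\varphi\in\mathcal F$ is convex in $x$ and concave in $\lambda$.

**Lemma 3.2.** *For each $\mathcal U\in\mathfrak U(p,q,1)$, there are a probability measure $\mu$ and a random function $\varphi\in\mathcal F$ such that $L(x,\lambda):=\mathrm E_\mu[\varphi(x,\lambda)]$ has the following properties.*

1. *$g_{\mathcal U}(\lambda)=\inf_{x\in\Delta_k}L(x,\lambda)$ for all $\lambda\in\Lambda$.*
2. *For each $(x,\lambda)$, there is $z\in[-1,1]^p$ such that $L(x,\lambda)=\lambda^\intercal z$ and $L(x,\lambda')\le\lambda'^\intercal z$ for all $\lambda'\in\Lambda$.*

*Proof.* A vertex of $\mathcal X$ is determined by its support, so $\mathcal X$ has at most $k$ vertices. Substituting a convex combination of vertices for the first-stage decision, we may assume that $\mathcal X=\Delta_k$. Increase $Z$ by a constant so that $\bar Z:=\max_{x}\|\mathsf Cx\|_\infty+Z$ has mean one. Define
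$$Q(x,\lambda,\xi):=\min\{\lambda^\intercal(\mathsf Cx+z):z\in\mathcal V(x,\xi)\}.$$
The lexicographically least minimizer $\zeta$ is nondominated in $\mathcal V(x,\xi)$, so $\|\mathsf Cx+\zeta\|_\infty\le\bar Z$. Hence, w.p.1, $Q$ is bounded by $\bar Z$ and is $\bar Z$-Lipschitz in $\lambda$.

Set $d\mu=\bar Z\,d\mathbb P$, and set $\varphi=Q/\bar Z$ on the event $\{\bar Z>0\}$. A consistent linear system in $k+q$ unknowns is equivalent to one with at most $k+q$ equations. After padding with zeros, $\varphi$ therefore has the form (2). Also, $L=\mathrm E[Q]$.

The vector $z=\mathsf Cx+\mathrm E[\zeta]$ proves Part 2, and it belongs to $\mathcal U$ by (1). This gives $g_{\mathcal U}(\lambda)\le L(x,\lambda)$ for every $x$. Conversely, (1) shows that every $u\in\mathcal U$ satisfies $\lambda^\intercal u\ge L(x,\lambda)$ for some $x$. □

## 4 Finite descriptions of the upper image

In this section, $p\ge3$ and $q$ are fixed. The symbol $c$ denotes positive constants that depend only on $p$ and $q$ and may change between occurrences. The integer $n$ is sufficiently large in terms of $p$ and $q$, and $m:=n^2$.

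We describe an upper image by $O(n)$ scenarios and $O(n)$ values of $L$. Near the optimal decisions, $L$ is almost affine on each of $O(n)$ cells. Convexity and concavity then force the individual scenarios to be almost bilinear there, on average. Their deviations from bilinearity have small variance, so sampling estimates these deviations much more accurately than it estimates $L$.

### 4.1 Discretization

Define the grids
$$G:=\{x\in\Delta_k:mx\in\mathbb Z^k,\ x\geqq\mathbf 1/m\},\qquad\Gamma:=\{\lambda\in\Lambda:m\lambda\in\mathbb Z^p\}.$$
If $x,x'\in\Delta_k$ and $x'\geqq(1-\delta)x$ with $0<\delta\le1$, then $x'=(1-\delta)x+\delta x''$ for some $x''\in\Delta_k$. Consequently,
$$\varphi(x',\lambda)\le\varphi(x,\lambda)+2\delta\qquad\text{for all }\varphi\in\mathcal F.\tag{3}$$
For $x\in\Delta_k$, the positive integers $\lfloor(m-k)x_i\rfloor+1$ sum to at most $m$. Thus, some $x'\in G$ satisfies $x'\geqq(1-k/m)x$. In the setting of Lemma 3.2, it follows that
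$$g_{\mathcal U}(\lambda)\le\min_{x\in G}L(x,\lambda)\le g_{\mathcal U}(\lambda)+2k/m.\tag{4}$$
Moreover, $g_{\mathcal U}$ is $1$-Lipschitz, and every point of $\Lambda$ is within $\ell^1$-distance $p/m$ of $\Gamma$.

**Lemma 4.1.** *There is $\vartheta=\vartheta(p,q)\ge1$ such that, for $0<\delta\le1$, the family $\mathcal F$ can be partitioned into at most $(c\,\delta^{-1}\log n)^\vartheta$ classes, where functions in the same class differ by at most $\delta$ on $G\times\Gamma$. The class of a function is determined by finitely many of its values.*

*Proof.* Let $\delta'=\delta/7$. Group the points of $G$ according to the integers $\lfloor(\log x_i)/\delta'\rfloor$, $i\le k$. There are at most $(2+(\log m)/\delta')^k$ groups. Within a group, (3) applies in both directions with $\delta'$.

Let $\mathcal N$ be the product of a set of group representatives with a $\delta'$-net of $\Lambda$ of size at most $(c/\delta')^p$. For each point of $G\times\Gamma$, there is a point of $\mathcal N$ at which every $\varphi\in\mathcal F$ takes the same value up to $3\delta'$. Classify $\varphi$ by the values of $\lfloor\varphi/\delta'\rfloor$ on $\mathcal N$. Functions in the same class differ by at most $7\delta'$ on $G\times\Gamma$.

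The class of $\varphi$ is determined by the intersection of its hypograph with a fixed set of at most $c|\mathcal N|/\delta'$ points. By (2), these hypographs belong to one semialgebraic family, parameterized by $(\mathsf C',\mathsf D',\mathsf T',\mathsf W',h')$. Fact A.2 bounds the number of intersections by a polynomial in $|\mathcal N|/\delta'$. □

**Definition 4.2.** Let $(a_i)$ be linearly independent points of $G$, and let $(b_j)$ be linearly independent points of $\Gamma$. Suppose that $x=\sum_i\alpha_ia_i\in G$ and $\lambda=\sum_j\beta_jb_j\in\Gamma$, where all $|\alpha_i|,|\beta_j|\le1$. The associated *test* is the linear functional
$$\ell(\varphi):=\varphi(x,\lambda)-\sum_{i,j}\alpha_i\beta_j\varphi(a_i,b_j).$$
The pairs $(a_i,b_j)$ are its *anchors*.

Summing coordinates gives $\sum_i\alpha_i=\sum_j\beta_j=1$. The points determine the coefficients, so there are at most $n^c$ tests. Each satisfies $|\ell(\varphi)|\le(1+kp)\max_{G\times\Gamma}|\varphi|$.

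### 4.2 Small deviations near optimal decisions

**Lemma 4.3.** *Let $\psi$ be a bounded random convex function on a convex set $\mathcal S$, and suppose that $\mathrm E[\psi]$ is within $\kappa$ of an affine function on $\mathcal S$. Let $x,a_1,\dots,a_N\in\mathcal S$ satisfy $x=\sum_i\alpha_ia_i$, where $\sum_i\alpha_i=1$ and $|\alpha_i|\le1$. Then*
$$\mathrm E\Big|\psi(x)-\sum_i\alpha_i\psi(a_i)\Big|\le4N\kappa.$$

*Proof.* Split $\alpha_i=\alpha_i^+-\alpha_i^-$ into positive and negative parts. Let $s=\sum_i\alpha_i^+=1+\sum_i\alpha_i^-\le N$ and
$$\bar x=s^{-1}\sum_i\alpha_i^+a_i=s^{-1}\Big(x+\sum_i\alpha_i^-a_i\Big)\in\mathcal S.$$
The expression inside the absolute value equals $J_1-J_2$, where
$$J_1=\psi(x)+\sum_i\alpha_i^-\psi(a_i)-s\psi(\bar x),\qquad J_2=\sum_i\alpha_i^+\psi(a_i)-s\psi(\bar x).$$
Both terms are nonnegative by convexity. Both vanish on affine functions, so each has mean at most $2s\kappa$. □

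**Lemma 4.4.** *In the setting of Lemma 3.2, let $x_\lambda$ minimize $L(\cdot,\lambda)$ over $G$ for each $\lambda\in\Gamma$. There are tests $\ell_\lambda$ at the points $(x_\lambda,\lambda)$, $\lambda\in\Gamma$, that together use at most $cn$ anchors and satisfy*
$$\mathrm E_\mu|\ell_\lambda(\varphi)|\le c\,n^{-2/d}.$$

*Proof.* Let $z_\lambda$ be the vector given by Lemma 3.2 Part 2 at $(x_\lambda,\lambda)$. For $\lambda,\lambda'\in\Gamma$, optimality gives
$$\lambda^\intercal z_\lambda\le L(x_{\lambda'},\lambda)\le\lambda^\intercal z_{\lambda'}.\tag{5}$$
Let $\pi$ be the orthogonal projection onto the $d$-dimensional space $\mathbf 1^\perp$, and let $r=n^{-1/d}$. The points $\pi(\lambda-z_\lambda)$ lie in a fixed bounded subset of this space. Hence, $\Gamma$ can be partitioned into at most $cn$ cells, on each of which these points have diameter at most $r$.

Fix a cell $B$. For $\lambda,\lambda'\in B$, we have $\lambda-\lambda'\in\mathbf 1^\perp$, and so
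$$r^2\ge\|(\lambda-\lambda')-\pi(z_\lambda-z_{\lambda'})\|^2\ge2\lambda^\intercal(z_{\lambda'}-z_\lambda)+2\lambda'^\intercal(z_\lambda-z_{\lambda'}).$$
Both terms on the right are nonnegative by (5). Thus, $0\le\lambda^\intercal(z_{\lambda'}-z_\lambda)\le r^2/2$. Fix $\lambda_0\in B$ and write $z_0=z_{\lambda_0}$. It follows that
$$|\lambda^\intercal(z_{\lambda'}-z_0)|\le r^2\qquad\text{for all }\lambda'\in B,\ \lambda\in\operatorname{conv}B,\tag{6}$$
first for $\lambda\in B$ and then by linearity.

Let $A=\{x_\lambda:\lambda\in B\}$ and $\kappa=r^2+2k/m\le c\,n^{-2/d}$. We claim that
$$|L(x,\lambda)-\lambda^\intercal z_0|\le\kappa\qquad\text{on }\operatorname{conv}A\times\operatorname{conv}B.\tag{7}$$
For the upper bound, Lemma 3.2 Part 2 and (6) give $L(x_{\lambda'},\lambda)\le\lambda^\intercal z_0+r^2$ for $\lambda'\in B$ and $\lambda\in\operatorname{conv}B$. Convexity in $x$ extends this to $\operatorname{conv}A$. For the lower bound, (4) and (6) give
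$$L(x,\lambda)\ge\lambda^\intercal z_\lambda-2k/m\ge\lambda^\intercal z_0-\kappa$$
for all $x\in\Delta_k$ and $\lambda\in B$. Concavity in $\lambda$ extends this to $\operatorname{conv}B$.

Choose from $A$ a basis $(a_i)$ of its linear span with maximal volume. By Cramer's rule, every point of $A$ has coordinates in $[-1,1]$ in this basis. Choose $(b_j)$ from $B$ in the same way. These bases define a test $\ell_\lambda$ for every $\lambda\in B$, using at most $kp$ anchors for the whole cell. Write
$$\ell_\lambda(\varphi)=\Big[\varphi(x_\lambda,\lambda)-\sum_i\alpha_i\varphi(a_i,\lambda)\Big]+\sum_i\alpha_i\Big[\varphi(a_i,\lambda)-\sum_j\beta_j\varphi(a_i,b_j)\Big].$$
By (7), Lemma 4.3 applies to $\varphi(\cdot,\lambda)$ on $\operatorname{conv}A$ and to each $-\varphi(a_i,\cdot)$ on $\operatorname{conv}B$. Therefore, $\mathrm E_\mu|\ell_\lambda(\varphi)|\le4k\kappa+4kp\kappa$. □

### 4.3 Sampling the deviations

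**Lemma 4.5.** *Let $\tau:=c_0\,n^{-1-1/\vartheta}\log^2n$, where $c_0=c_0(p,q)\ge1$ is sufficiently large. There is a collection of at most $\exp(cn\log n)$ finitely supported measures on $\mathcal F$, depending only on $p,q,n$, with the following property. For every pair $(\mu,\varphi)$ in Lemma 3.2, some member $\nu$ satisfies*
$$\Big|\mathrm E_\mu[f(\varphi)]-\int f\,d\nu\Big|\le\sqrt{\tau\,\mathrm E_\mu|\ell(\varphi)|}+\tau\tag{8}$$
*for every test $\ell$ and for both $f=\ell$ and $f=|\ell|$.*

*Proof.* Apply Lemma 4.1 with $\delta=c\,n^{-1/\vartheta}\log n$, so that there are at most $n$ classes. For each class with probability $\pi_i>0$, draw $n_i=\lceil n\pi_i\rceil$ functions from the conditional distribution, and give each the weight $w_i=\pi_i/n_i\le1/n$. All draws are independent, and there are at most $2n$ of them. The weighted sum of the values of $f$ has mean $\mathrm E_\mu[f(\varphi)]$.

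On each class, $f$ varies by at most $\delta_1=(1+kp)\delta$. Thus, each centered summand is bounded by $\delta_1/n$. Writing $\mathrm E_i$ for conditional expectation, we also have
$$\operatorname{Var}_i(f)\le\delta_1\mathrm E_i|f-\mathrm E_if|\le2\delta_1\mathrm E_i|\ell|.$$
The variance of the weighted sum is therefore at most
$$\sum_in_iw_i^2\,2\delta_1\mathrm E_i|\ell|\le\frac{2\delta_1}{n}\,\mathrm E_\mu|\ell(\varphi)|.$$
Apply Fact A.3 with $t=c\log n$, and take a union bound over the at most $n^c$ tests. For large $c_0$, some outcome satisfies all the inequalities (8) with $\tau/2$ in place of $\tau$.

Now apply Lemma 4.1 with $\delta=1/m$, and fix a representative of each of the at most $n^c$ classes. Replace each sampled function by its representative, and round each weight down to a multiple of $n^{-3}$. Every weighted sum changes by at most $c\,n^{-2}\le\tau/2$. There are at most $\exp(cn\log n)$ possible results. □

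**Proposition 4.6.** *For $p\ge3$, every $q$, and all sufficiently large $n$,*
$$\operatorname{ent}\Big(\mathfrak U(p,q,1),\ c\,n^{-1/\gamma_p-1/(2\vartheta)}\log n\Big)\le c\,n\log n.$$

*Proof.* For each upper image, fix a representation from Lemma 3.2. Its *record* consists of the measure $\nu$ from Lemma 4.5, the anchors from Lemma 4.4, and the integers $\lfloor mL(a,b)\rfloor$ at all these anchors $(a,b)$. There are at most $\exp(cn\log n)$ records.

Suppose that $\mathcal U$ and $\mathcal U'$ have the same record, and use primes for objects belonging to $\mathcal U'$. Fix $\lambda\in\Gamma$, and let $\ell=\ell_\lambda$ be the test for $\mathcal U$. Set
$$\sigma=\mathrm E_\mu|\ell(\varphi)|,\qquad\sigma'=\mathrm E_{\mu'}|\ell(\varphi')|.$$
Apply (8) with $f=|\ell|$ to both programs. Using $\sqrt{ab}\le(a+b)/2$, we obtain
$$\int|\ell|\,d\nu\le\tfrac32(\sigma+\tau),\qquad\sigma'\le\int|\ell|\,d\nu+\tfrac12\sigma'+\tfrac32\tau.$$
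Hence, $\sigma'\le3\sigma+6\tau$. Since $d\ge2$, we have $\tau\le c\,n^{-2/d}$. Lemma 4.4 now gives $\sigma,\sigma'\le c\,n^{-2/d}$.

Next, apply (8) with $f=\ell$ to both programs. This yields
$$|\ell(L)-\ell(L')|\le c\,\epsilon_n,\qquad\text{where }\epsilon_n:=\sqrt{\tau n^{-2/d}}.$$
At the anchors of $\ell$, the functions $L$ and $L'$ differ by at most $1/m\le c\,\epsilon_n$. Therefore, by (4),
$$g_{\mathcal U'}(\lambda)\le L'(x_\lambda,\lambda)\le L(x_\lambda,\lambda)+c\,\epsilon_n\le g_{\mathcal U}(\lambda)+c\,\epsilon_n.$$
Interchanging the programs gives the reverse inequality. Lipschitz continuity extends both inequalities from $\Gamma$ to $\Lambda$, so $\rho(\mathcal U,\mathcal U')\le c\,\epsilon_n$. Finally,
$$\epsilon_n=c\,n^{-1/2-1/d-1/(2\vartheta)}\log n,\qquad \tfrac12+\tfrac1d=\tfrac1{\gamma_p}.\qquad\square$$

## 5 Programs with many distinguishable upper images

We now show that $\gamma_p$ cannot be lowered. Fix $p\ge3$ and an integer $s\ge2$. In this section, constants $c$ depend only on $p$ and $s$. Let $M\ge2$ be an integer, $r:=M^{-s}$, and $\mathcal W:=[0,M]^{d\times s}$.

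Let $\mathfrak U^\circ(p,q,R)\subseteq\mathfrak U(p,q,R)$ be the subfamily arising from programs that satisfy the GH assumptions and have finitely many scenarios, a deterministic matrix $\mathsf W$, and $q_2=3$. It has the same scaling property as $\mathfrak U(p,q,R)$.

**Lemma 5.1.** *Let $\mathsf B:\mathbb R^{d\times s}\to\mathbb R^d$ be linear. Let $F=\sum_{j=1}^J\alpha_j(f_j)_+$, where $\alpha_j\ge0$ and each $f_j$ is affine. Then*
$$\{(\mathsf Bw,F(w)):w\in\mathcal W\}+\mathbb R^p_{\geqq}\in\mathfrak U^\circ(p,2ds,R)$$
*whenever $R\ge\max_{\mathcal W}\|\mathsf Bw\|_\infty+\sum_j\alpha_j\max_{\mathcal W}(f_j)_+$.*

*Proof.* Describe $\mathcal W$ in standard form using $ds$ slack variables, and take $(\mathsf Bw,0)$ as the first-stage cost. Use $J$ equally likely scenarios. In scenario $j$, impose
$$y_1-y_2=f_j(w),\qquad y_1+y_3=\max_{\mathcal W}(f_j)_+,\qquad y\geqq0,$$
with cost $(0,\dots,0,J\alpha_jy_1)$. This feasible set is nonempty and bounded, and the least feasible $y_1$ is $(f_j(w))_+$. Take $Z=J\alpha_j\max_{\mathcal W}(f_j)_+$ in scenario $j$. □

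### 5.1 Storing the digits of a weight in the first stage

For $l\le d$ and $i\le s$, define the linear forms $u_{li}(w):=\sum_{j\le i}M^{-j}w_{lj}$, which take values in $[0,2]$ on $\mathcal W$. For $h=M^{-i}$, let
$$\psi_h(u):=h\sum_{j=0}^{1/h-1}(u-jh)_+.$$
Then $\partial\psi_h(jh)=[jh,(j+1)h]$ for $0\le j<1/h$. Set
$$F_0(w):=\sum_{l,i}\psi_{M^{-i}}(u_{li}(w)),\qquad(\mathsf Bw)_l:=-\sum_iu_{li}(w).$$
For an array of digits $v\in\{0,\dots,M-1\}^{d\times s}$, define $\theta(v)\in(0,1)^d$ and $\Phi_v$ by
$$\theta_l(v):=u_{ls}(v)+r/2,\qquad\Phi_v(w):=\theta(v)^\intercal\mathsf Bw+F_0(w).$$

**Lemma 5.2.** *For every such $v$ and every $w\in\mathcal W$,*
$$\Phi_v(w)\ge\Phi_v(v)+\tfrac{r^2}{4}\|w-v\|_1.$$

*Proof.* The number $u_{li}(v)$ is a multiple of $M^{-i}$ in $[0,1)$, and $0\le u_{ls}(v)-u_{li}(v)\le M^{-i}-r$. Hence, both $\theta_l(v)\pm r/2$ are subgradients of $\psi_{M^{-i}}$ at $u_{li}(v)$. Summing the subgradient inequalities gives
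$$\Phi_v(w)\ge\Phi_v(v)+\tfrac r2\sum_{l,i}|u_{li}(w-v)|.$$
With $u_{l0}=0$, we have $w_{li}=M^i(u_{li}(w)-u_{l,i-1}(w))$. Therefore, $\|w-v\|_1\le2r^{-1}\sum_{l,i}|u_{li}(w-v)|$. □

### 5.2 Perturbing the optimal values

Write $w=(w',w'')$, where $w'$ contains the $2s$ coordinates with $l\le2$. The squared norm takes at most $2sM^2$ values on $\{0,\dots,M-1\}^{2s}$. Thus, this grid has a subset $\mathcal S$ of vectors of equal norm with
$$M^{2s-2}/(2s)\le|\mathcal S|\le r^{-2}.$$
Let $\mathcal J:=\{0,\dots,M-1\}^{(d-2)s}$, which is a single point if $d=2$, and let $T:=dsM^2$. For $a\in\mathcal S$, $b\in\mathcal J$, and $t\in\{-1,\dots,T-2\}$, define
$$\chi_{abt}(w):=\big(b^\intercal w''-t+2T\,a^\intercal(w'-a)\big)_+.$$
This function is at most $cM^4$ on $\mathcal W$, and its subgradients have maximum norm at most $2TM$.

Let $v=(v',v'')\in\mathcal S\times\mathcal J$. Then $0\le b^\intercal v''\le T-1$. If $v'\neq a$, equality of norms gives $2a^\intercal(v'-a)=-\|v'-a\|^2\le-1$. Consequently,
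$$\chi_{abt}(v)=\begin{cases}(b^\intercal v''-t)_+&\text{if }v'=a,\\0&\text{otherwise.}\end{cases}\tag{9}$$

**Proposition 5.3.** *For $p\ge3$, $s\ge2$, and all sufficiently small $\epsilon$,*
$$\operatorname{ent}\big(\mathfrak U^\circ(p,2ds,1),\epsilon\big)\ge c\,\epsilon^{-\gamma(s)},\qquad\gamma(s):=\frac{2ds-4}{(d+2)s+12}.$$

*Proof.* Let $\kappa:=r^2/(8TM)$. Call $H=\sum_{a,b,t}\alpha_{abt}\chi_{abt}$ *admissible* if its coefficients are nonnegative and $\sum_{b,t}\alpha_{abt}\le\kappa$ for each $a$. Let $\mathcal U_H$ be the upper image in Lemma 5.1 with $F=F_0+H$. The corresponding program has moment bound
$$2s+2ds+|\mathcal S|\,\kappa\,cM^4\le cM=:R_M.$$

First, we recover the values of $H$ from $\mathcal U_H$. Let $v\in\mathcal S\times\mathcal J$. By (9), each term with $a\ne v'$ attains its minimum at $v$ and so has subgradient zero there. Hence, $H$ has a subgradient at $v$ of maximum norm at most $2TM\kappa=r^2/4$. By Lemma 5.2, $v$ minimizes $\Phi_v+H$ over $\mathcal W$. For the weight $\lambda(v)\in\Lambda$ proportional to $(\theta(v),1)$, this gives
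$$g_{\mathcal U_H}(\lambda(v))=\frac{\Phi_v(v)+H(v)}{1+\mathbf 1^\intercal\theta(v)}.$$
The denominator is at most $p$. Thus, for admissible $H$ and $\tilde H$,
$$\max_{v\in\mathcal S\times\mathcal J}|H(v)-\tilde H(v)|\le p\,\rho(\mathcal U_H,\mathcal U_{\tilde H}).\tag{10}$$

Next, we realize every sign pattern $\sigma:\mathcal S\times\mathcal J\to\{-1,1\}$ by a difference of admissible functions. For each $a$, take the discrete Fourier expansion
$$\sigma(a,v'')=\sum_{b\in\mathcal J}\operatorname{Re}\big(\hat\sigma_a(b)\,e^{2\pi\mathrm i\,b^\intercal v''/M}\big).$$
By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_b|\hat\sigma_a(b)|\le|\mathcal J|^{1/2}$. The term indexed by $b$ is a function of the integer $b^\intercal v''\in\{0,\dots,T-1\}$, bounded by $|\hat\sigma_a(b)|$. Any real function $f$ on this range satisfies
$$f(j)=\sum_{t=-1}^{T-2}\big(f(t+1)-2f(t)+f(t-1)\big)(j-t)_+,$$
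where $f(-1)=f(-2)=0$. The absolute values of these coefficients sum to at most $4T\max|f|$.

Apply this identity to each Fourier term, use (9), and separate the positive and negative coefficients. We obtain admissible functions $H_\sigma^+$ and $H_\sigma^-$ such that
$$H_\sigma^+-H_\sigma^-=\epsilon_0\sigma\quad\text{on }\mathcal S\times\mathcal J,\qquad\epsilon_0:=\frac{\kappa}{4T|\mathcal J|^{1/2}}=c\,M^{-(d+2)s/2-5}.$$

Finally, suppose that $N$ sets of diameter at most $\epsilon_0/(2p)$ cover $\mathfrak U^\circ(p,2ds,R_M)$. Assign to $\sigma$ an ordered pair of covering sets containing $\mathcal U_{H_\sigma^+}$ and $\mathcal U_{H_\sigma^-}$. By (10), two patterns assigned the same pair differ by at most $1$ at every point, so they coincide. Hence, $N^2\ge2^{|\mathcal S||\mathcal J|}$. After dividing the objectives by $R_M$, we have
$$\operatorname{ent}\big(\mathfrak U^\circ(p,2ds,1),\ c\,M^{-(d+2)s/2-6}\big)\ge c\,M^{ds-2}.$$
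This holds for every $M\ge2$, and entropy is monotone in $\epsilon$. □

## 6 Structure of the global Pareto set

We can now state the strengthened theorem. Recall that $\gamma_p=2(p-1)/(p+1)$.

**Theorem 6.1.** *Consider the TSSMOLP in* (M).

1. *Under Assumptions A and B, $\mathcal Z_{\mathrm P}$ is nonempty and $\mathcal Z_{\mathrm P}+\mathbb R^p_{\geqq}$ is closed and convex. If Assumption C also holds, with moment bound $R$, then $\mathcal Z_{\mathrm P}\subseteq[-R,R]^p$.*

2. *Let $p\ge3$. For every $q$, there are $c,\eta>0$, depending only on $p$ and $q$, such that the upper images of programs satisfying Assumptions A–C obey*
$$\operatorname{ent}\big(\mathfrak U(p,q,R),\epsilon\big)\le c\,(R/\epsilon)^{\gamma_p-\eta}\qquad\text{for all }0<\epsilon\le R.$$

3. *Let $p\ge3$ and $\gamma<\gamma_p$. There is $q$ such that*
$$\operatorname{ent}\big(\mathfrak U(p,q,R),\epsilon\big)\ge(R/\epsilon)^\gamma$$
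*whenever $\epsilon/R$ is sufficiently small. This remains true if the programs must satisfy the GH assumptions and have finitely many scenarios, fixed recourse, and three second-stage variables.*

*Proof.* Part 1 follows from Proposition 3.1 and the inclusion $\mathcal Z\subseteq[-R,R]^p$ under Assumption C. For the other parts, scale so that $R=1$. Proposition 4.6 gives Part 2 for any $\eta>0$ satisfying
$$\gamma_p-\eta>\big(1/\gamma_p+1/(2\vartheta)\big)^{-1}.$$
Part 3 follows from Proposition 5.3, because $\gamma(s)\to2d/(d+2)=\gamma_p$ as $s\to\infty$. □

Call a convex front *realizable* if it is the global Pareto set of some TSSMOLP satisfying Assumptions A–C. No bound is imposed on the size or moment bound of that program.

**Theorem 6.2.**

1. *For every $p\ge2$, every convex front is the global Pareto set of a TSSMOLP satisfying Assumptions A and B, with $q_1=p+1$ and $q_2=1$.*

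2. *For $p=2$, every convex front is realizable by a program satisfying the GH assumptions, with $q_1=1$ and $q_2=2$.*

3. *Let $p\ge3$. In the Hausdorff metric, the nonempty compact convex sets $\mathcal K\subset\mathbb R^p$ for which $\mathcal K_{\mathrm N}$ is realizable form a dense but meager set. Moreover, there is a strongly convex function of class $C^{\lfloor(p+1)/2\rfloor}$ on $[0,1]^{p-1}$, strictly decreasing in each variable, whose graph is a convex front that is not realizable.*

*Proof.* For Part 1, write $\mathcal K=\bigcap_{j\ge1}\{z:a_j^\intercal z\le b_j\}$. Let $\mathcal X=\Delta_{p+1}$, and let the columns of $\mathsf C$ be the vertices of a simplex containing $\mathcal K$. Scenario $j$ has probability $2^{-j}$, zero cost, and the constraint $y=b_j-a_j^\intercal\mathsf Cx\ge0$. The expected second-stage nondominated set is $\{0\}$ if $\mathsf Cx\in\mathcal K$ and is empty otherwise. Thus, $\mathcal Z=\mathcal K$, and Assumption B holds with $Z=0$.

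For Part 2, we use the classical construction of planar zonoids. A planar convex front is a point or the graph of a continuous, convex, decreasing function on a compact interval. Parameterize it from left to right by $z:[0,1]\to\mathbb R^2$ with constant $\ell^1$-speed $v\ge0$. Then $z'(t)=(a(t),a(t)-v)$ almost everywhere, where $a:[0,1]\to[0,v]$ is nondecreasing.

Take $\mathcal X=\{1\}$, $\mathsf C=z(0)$, and $\xi$ uniform on $[0,1]$. The second stage has the constraints $y_1+y_2=1$, $y\geqq0$, and cost $y_1(a(\xi),a(\xi)-v)$. The GH assumptions hold. For $\lambda\in\Lambda$, the function $\lambda^\intercal z'(t)=a(t)-\lambda_2v$ is nondecreasing. By (1),
$$g_{\mathcal U}(\lambda)=\lambda^\intercal z(0)+\int_0^1\min\{0,\lambda^\intercal z'(t)\}\,dt=\min_{0\le t\le1}\lambda^\intercal z(t).$$
Therefore, $\mathcal U=\mathcal K+\mathbb R^2_{\geqq}$ and $\mathcal Z_{\mathrm P}=\mathcal K_{\mathrm N}$.

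For Part 3, the front of a polytope is realized by taking $\mathcal X$ to be a simplex, the columns of $\mathsf C$ to be the vertices of the polytope, and a trivial second stage. This proves density.

Let $\mathfrak C_j$ be the $\rho$-closure of $\mathfrak U(p,j,j)$. The upper image of each realizable front belongs to some $\mathfrak C_j$. Taking closures does not change entropy, so Theorem 6.1 gives
$$\operatorname{ent}(\mathfrak C_j,\epsilon)=o(\epsilon^{-\gamma_p})\qquad\text{as }\epsilon\to0.\tag{11}$$

Let $k_p=\lfloor(p+1)/2\rfloor\ge2$, and note that $d/k_p\ge\gamma_p$. Choose an open ball $\mathcal B$ in $C^{k_p}([0,1]^d)$ around the function $t\mapsto\|t-2\cdot\mathbf 1\|^2$. Take it small enough that every $f\in\mathcal B$ has Hessian at least the identity and first partial derivatives in $[-5,-1]$. The graph of $f$ is then the nondominated set of its convex hull $\mathcal K_f$. For $\mathcal U_f:=\mathcal K_f+\mathbb R^p_{\geqq}$, we claim that
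$$\rho(\mathcal U_f,\mathcal U_{\tilde f})\le\|f-\tilde f\|_\infty\le(1+5d)\,\rho(\mathcal U_f,\mathcal U_{\tilde f}).\tag{12}$$
The first inequality is immediate. For the second, let $\delta=\rho(\mathcal U_f,\mathcal U_{\tilde f})$ and $t\in[0,1]^d$. Since $(t,f(t))+\delta\mathbf 1\in\mathcal U_{\tilde f}$, some $t'\in[0,1]^d$ satisfies $t'\leqq t+\delta\mathbf 1$ and $\tilde f(t')\le f(t)+\delta$. With the minimum taken componentwise,
$$\tilde f(t)\le\tilde f(\min\{t,t'\})\le\tilde f(t')+5d\delta\le f(t)+(1+5d)\delta.$$
Interchanging $f$ and $\tilde f$ proves (12).

Let $\mathcal O\subseteq\mathcal B$ be open and nonempty. Divide $[0,1]^d$ into $h^{-d}$ cubes of side $h$, and place a rescaled copy of a fixed smooth bump in each. Give each copy height $ch^{k_p}$ and an arbitrary sign. For small $c$, depending on $\mathcal O$ but not on $h$, adding these bumps to a fixed member of $\mathcal O$ produces $2^{h^{-d}}$ members of $\mathcal O$. Their mutual uniform distances are at least $ch^{k_p}$. By (12), for some $c'>0$ and all small $\epsilon$,
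$$\operatorname{ent}(\{\mathcal U_f:f\in\mathcal O\},\epsilon)\ge c'\epsilon^{-d/k_p}\ge c'\epsilon^{-\gamma_p}.\tag{13}$$
By (11)–(13), each set $\{f\in\mathcal B:\mathcal U_f\in\mathfrak C_j\}$ is closed in $\mathcal B$ and has empty interior. Baire's theorem gives an $f$ outside their union, and its graph is not realizable.

Similarly, $\{\mathcal K:\mathcal K+\mathbb R^p_{\geqq}\in\mathfrak C_j\}$ is closed in the Hausdorff metric. For some $\delta>0$, any given neighborhood of a compact convex set $\mathcal K$ contains $\mathcal K+\delta\mathcal K_f$ for all $f\in\mathcal B$. Furthermore,
$$\rho(\mathcal K+\delta\mathcal U_f,\ \mathcal K+\delta\mathcal U_{\tilde f})=\delta\rho(\mathcal U_f,\mathcal U_{\tilde f}).$$
Hence, (11) and (13) show that this closed set has empty interior. Its union over $j$ is meager. □

**Remark 6.3.** Theorem 6.2 Part 1 shows that Assumption C cannot be dropped from the entropy bound. Without it, the second-stage constraints alone can restrict the first-stage decision to an arbitrary compact convex set.

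## 7 Concluding remarks

Under the assumptions of Gupta and Hunter, boundedness and cone-convexity characterize the Pareto sets of TSSMOLPs with two objectives. With three or more objectives, the Pareto sets are more constrained. The supremum of their entropy exponents over all problem sizes is exactly $2(p-1)/(p+1)$, and no fixed size attains it.

We have not determined the exact exponent for a fixed size, and the nonrealizable fronts come from a category argument rather than a formula. It also remains open whether every strongly convex front with Hölder smoothness above $(p+1)/2$ is realizable. The construction in Section 5 works at one scale at a time and does not decide this question.

## A Preliminary results

**Fact A.1** (Komlós [1967]). *A sequence of $\mathbb R^p$-valued random vectors that is bounded in $L^1$ has a subsequence whose Cesàro means converge w.p.1 to an integrable random vector.* The scalar theorem holds along all further subsequences, which gives this vector form.

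**Fact A.2** (see van den Dries [1998, Chapters 2 and 5]). *A set defined by a first-order formula in polynomial inequalities over $\mathbb R$ is semialgebraic. Semialgebraic sets and functions are Borel. For a semialgebraic set $\mathcal S\subseteq\mathbb R^a\times\mathbb R^b$, there are constants $c$ and $\vartheta_0$ such that the fibers $\{y:(t,y)\in\mathcal S\}$, $t\in\mathbb R^a$, have at most $cN^{\vartheta_0}$ distinct intersections with any set of $N\ge1$ points.*

**Fact A.3** (Bernstein's inequality; see Boucheron et al. [2013, Theorem 2.10]). *Let $S$ be a sum of independent centered random variables, each bounded in absolute value by $b$, with $\operatorname{Var}(S)\le v$. Then $\mathbb P(|S|>\sqrt{2vt}+bt)\le2e^{-t}$ for all $t>0$.*

## References

Ç. Ararat, Ö. Çavuş, and A. İ. Mahmutoğulları. Multi-objective risk-averse two-stage stochastic programming problems. arXiv:1711.06403, 2017.

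F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

E. D. Bolker. A class of convex bodies. *Transactions of the American Mathematical Society*, 145:323–345, 1969.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel Journal of Mathematics*, 64:25–31, 1988.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

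O. Dowson, D. P. Morton, and A. Downward. Bi-objective multistage stochastic linear programming. *Mathematical Programming*, 196:907–933, 2022.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

A. Gupta and S. R. Hunter. Properties of two-stage stochastic multi-objective linear programs. Preprint, Optimization Online, August 2024.

A. Gupta and S. R. Hunter. Properties of two-stage stochastic multi-objective linear programs. *Mathematical Programming*, 2025. doi:10.1007/s10107-025-02280-7.

A. H. Hamel and A. Löhne. Multiple stage stochastic linear programming with multiple objectives: flexible decision making. arXiv:2407.04602, 2024.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

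J. Komlós. A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:217–229, 1967.

Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

D. Schmeidler. Fatou's lemma in several dimensions. *Proceedings of the American Mathematical Society*, 24:300–306, 1970.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537, 2024.
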